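# Worst-case residuals of Halpern type iterations on admissible CAT(1) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sudo modified the Halpern type proximal point algorithm by using the 1-convex combination and by letting the coefficients depend on the distance to the anchor point. We study what these two devices achieve uniformly over all admissible complete CAT(1) spaces. For resolvents of convex functions, Sudo's algorithm has no uniform rate. For nonexpansive mappings, suppose that the iteration starts at the anchor point and that the number $N$ of iterates is known in advance. With prescribed coefficients, the optimal worst-case residual has exact order $N^{-7/8}$ for the canonical convex combination and $N^{-5/6}$ for the 1-convex combination. With coefficients depending on the observed distances to the anchor point, it equals $\pi/(N+1)$.

2020 *Mathematics subject classification.* 47H09, 47J25, 52A41

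*Key words and phrases.* CAT(1) space, Halpern type iteration, 1-convex combination, lower bound.

## 1 Introduction

A Halpern type iteration applies a mapping and then moves the result towards an anchor point, with a coefficient $\alpha_n$. On admissible complete CAT(1) spaces, Kimura and Kohsaka [6] proved its convergence for resolvents of a convex function, under assumptions which include $\sum_n\alpha_n^2=\infty$. Sudo obtained the following variant.

**Theorem 1.1** (Sudo [12]). *Let $f$ be a proper lower semicontinuous convex function which has a minimiser on an admissible complete* CAT(1) *space $X$. Suppose that $\inf_n\lambda_n>0$ and that $\varepsilon_n\in\,]0,1[$ satisfy $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$. For $u,x_1\in X$, put $c_n=\cos d(u,R_{\lambda_nf}x_n)$ and*

$$\alpha_n\in\Big[\sqrt{\varepsilon_n+c_n^2/4}-c_n/2,\ \sqrt{\varepsilon_n}\Big],\qquad x_{n+1}=\alpha_nu\overset{1}{\oplus}(1-\alpha_n)R_{\lambda_nf}x_n .$$

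*Then $\{x_n\}$ converges to the minimiser nearest to $u$.*

This theorem makes two changes at once. The canonical convex combination $\oplus$ is replaced by the 1-convex combination $\overset{1}{\oplus}$, and $\alpha_n$ may depend on a distance to $u$. Sudo attributes the improvement to the first change and asks whether $\oplus$ would serve as well. We compare the two changes by their worst-case rates.

Theorem 3.1 shows that Theorem 1.1 has no version with a rate uniform over admissible spaces, either for residuals or for function values. On CAT(0) spaces of bounded diameter, suitable parameters do give a uniform residual bound $O(1/n)$ [2]. We therefore make the comparison for a nonexpansive mapping $T$ and the iteration

$$x_1=u,\qquad x_{n+1}=\alpha_nu*(1-\alpha_n)Tx_n,\tag{1.1}$$

where $*$ is $\oplus$ or $\overset{1}{\oplus}$. Consider a rule for choosing $\alpha_1,\dots,\alpha_{N-1}\in[0,1]$. Its *worst-case residual* is the supremum of $d(x_N,Tx_N)$ over all admissible complete CAT(1) spaces $X$, nonexpansive mappings $T\colon X\to X$ and points $u\in X$. We call the coefficients *prescribed* if they depend only on $n$ and $N$. Our main result is the following.

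**Theorem 1.2.** *There is an absolute constant $C$ such that the following hold for all sufficiently large $N$.*

1. *For $\oplus$, the infimum of the worst-case residual over prescribed coefficients lies between $C^{-1}N^{-7/8}$ and $CN^{-7/8}$.*
2. *For $\overset{1}{\oplus}$, this infimum lies between $C^{-1}N^{-5/6}$ and $CN^{-5/6}$.*
3. *If $\alpha_n$ may also depend on $d(u,Tx_1),\dots,d(u,Tx_n)$, then the least worst-case residual is $\pi/(N+1)$ for both combinations.*

Thus observing the distance to the anchor point gains a power of $N$. Without this information, the 1-convex combination loses a power of $N$ against the canonical one.

Neither effect occurs in Hilbert spaces. There the prescribed coefficients $1/(n+1)$ give $\|x_N-Tx_N\|\le2\|u-p\|/N$ for each fixed point $p$ (Lieder [9]). Adaptive coefficients can do better on particular mappings [4], but no deterministic method has a better worst case (Park and Ryu [10]). Prescribed coefficients also give the order $1/N$ on bounded CAT(0) spaces [2, 11]. On CAT(1) spaces, the closest result known to us is due to Leuştean and Nicolae [8]. Their rates need a bound $M<\pi/2$ on the diameter and degenerate as $M\to\pi/2$.

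## 2 Preliminaries

A CAT(1) space $X$ is *admissible* if all its distances are less than $\pi/2$. Let $X$ be such a space, $u,z\in X$ and $l=d(u,z)$. The point $\alpha u\oplus(1-\alpha)z$ lies on the geodesic from $z$ to $u$, at distance $\alpha l$ from $z$. For every $v\in X$,

$$\cos d(\alpha u\oplus(1-\alpha)z,v)\sin l\ge\cos d(u,v)\sin(\alpha l)+\cos d(z,v)\sin((1-\alpha)l).$$

The point $\alpha u\overset{1}{\oplus}(1-\alpha)z$ is the maximiser of $\alpha\cos d(u,\cdot)+(1-\alpha)\cos d(z,\cdot)$; see Kimura and Sasaki [7].

For $t\ge0$, let $z\#_tu$ be the point of the same geodesic at distance $\arg(1+te^{il})$ from $z$. This distance is at most $t$. With $M=\sqrt{1+2t\cos l+t^2}$, the inequality above reads

$$M\cos d(z\#_tu,v)\ge\cos d(z,v)+t\cos d(u,v),\tag{2.1}$$

and equality holds at $v=z\#_tu$; compare [7]. Hence, for $\alpha<1$, the point $\alpha u*(1-\alpha)z$ equals $z\#_tu$, where

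$$t=\frac{\sin(\alpha l)}{\sin((1-\alpha)l)}\ \text{ for }\oplus,\qquad t=\frac{\alpha}{1-\alpha}\ \text{ for }\overset{1}{\oplus}.\tag{2.2}$$

At $l=0$ we take the limit. In both cases $t\le1/(1-\alpha)$.

**Lemma 2.1.** *Let $x=z\#_tu$, $c=\cos d(u,z)$ and $M=\sqrt{1+2tc+t^2}$. Define $x',c',M'$ likewise from $z',t'$. Put $D(\cdot,\cdot)=2-2\cos d(\cdot,\cdot)$. Then $(c-c')^2\le D(z,z')$ and*

$$MM'\cos d(x,x')\ge\cos d(z,z')+tc'+t'c+tt',\tag{2.3}$$

$$MM'D(x,x')\le D(z,z')+2(t-t')(c-c')+(t-t')^2.\tag{2.4}$$

*Proof.* The triangle inequality gives $|c-c'|\le2\sin(d(z,z')/2)$, which is the first assertion. To get (2.3), apply (2.1) to $x$ with $v=x'$, and then to $x'$ with $v=z$ and $v=u$. Inequality (2.4) follows from (2.3) and $2MM'\le M^2+M'^2$. □

Let $X$ also be complete, and let $f$ be a proper lower semicontinuous convex function on $X$. The resolvent $R_fx$ is the unique minimiser of

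$$z\mapsto f(z)+\tan d(z,x)\sin d(z,x)=f(z)+\sec d(z,x)-\cos d(z,x).$$

It satisfies $d(p,R_fx)\le d(p,x)$ for every minimiser $p$ of $f$ [5].

We also use that the spherical join of two CAT(1) spaces is a CAT(1) space [1, Corollary II.3.15], and that closed balls of radius less than $\pi/2$ in a CAT(1) space are convex.

To treat both combinations together, we put

$$m=2\ \text{ for }\oplus,\qquad m=3\ \text{ for }\overset{1}{\oplus},\qquad\theta=\frac{3m+1}{4m}.$$

Thus $\theta$ is $7/8$ or $5/6$, respectively. The letter $C$ denotes positive absolute constants, which may change from line to line.

## 3 A lower bound for the proximal point algorithm

**Theorem 3.1.** *Let $N\in\mathbb N$ and $\Lambda\ge2$. There exist a compact admissible convex set $X\subset\mathbb S^{N+1}$, a continuous convex function $f$ on $X$ and $u\in X$ with the following property. If*

$$x_1=u,\qquad x_{n+1}=\alpha_nu*(1-\alpha_n)R_{\lambda_nf}x_n$$

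*with arbitrary $\lambda_n\in[1/\Lambda,\Lambda]$ and $\alpha_n\in[0,1-1/\Lambda]$ for $n\le N$, then for all $n\le N$,*

$$\cos d(x_n,R_{\lambda_nf}x_n)\le1/\Lambda,\qquad f(R_{\lambda_nf}x_n)-\min f\ge\Lambda .$$

*Proof.* Identify $x\in\Omega=[0,\infty[^{N+1}$ with $(1,x)/\langle x\rangle\in\mathbb S^{N+1}$, where $\langle x\rangle=\sqrt{1+|x|^2}$. Geodesics become line segments, and

$$\cos d(x,y)=\frac{1+x\cdot y}{\langle x\rangle\langle y\rangle}>0 .$$

For every $a\in\Omega$, the function $f(x)=\exp(|x|^2+a\cdot x)$ is convex on $(\Omega,d)$. Indeed, on a line $p+se$ with $|e|=1$ and $p\perp e$, the spherical arc length is $\arctan(s/\langle p\rangle)$. Write $f=e^{Q(s)}$ on this line. Its second derivative with respect to arc length is a positive multiple of $Q''+Q'^2+2\zeta Q'$, where $\zeta=s/(\langle p\rangle^2+s^2)$. This expression is at least $2-\zeta^2>0$.

We choose the coordinates $u^{(k)}$ and $a^{(k)}$ of $u$ and $a$ inductively, starting with $u^{(1)}=N+\Lambda$ and $a^{(1)}=0$. Put

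$$\Gamma_k=\{z: |z^{(i)}-u^{(i)}|\le N\ (i\le k),\ z^{(i)}=0\ (i>k)\},\qquad r_k=(\Lambda+1)\max_{z\in\Gamma_k}\langle z\rangle .$$

At stage $k\ge2$, the compact set $\Gamma_{k-1}$ and the restriction of $f$ to it are already determined. Take $u^{(k)}\ge u^{(k-1)}$ so large that $\omega_k=r_{k-1}/(u^{(k)}-N)$ is at most $1/\Lambda$ and that

$$y\in\Gamma_{k-1},\quad z\in\Omega,\quad\sec d(y,z)\le1+\omega_k\Lambda f(y)\quad\Longrightarrow\quad|y-z|\le1.\tag{3.1}$$

Then take $a^{(k)}\ge a^{(k-1)}$ such that $a^{(k)}/\Lambda$ exceeds a Euclidean Lipschitz constant of the smooth function $\sec d(x,z)-\cos d(x,z)$ on $\{(x,z)\in\Omega^2:|x|,|z|\le r_k\}$.

Let $X=\{x\in\Omega:|x|\le|u|\}$. The minimum of $f$ is $f(0)=1$. Say that $x\in X$ has *level* $k$ if $|x|\le r_k$ and $|x^{(i)}-u^{(i)}|\le N+1-k$ for $i\le k$. The point $u$ has level $N+1$.

Suppose that $x=x_n$ has level $k\ge2$, and let $z=R_{\lambda_nf}x$. Then $|z|\le|x|\le r_k$. Let $y$ and $z'$ be obtained from $x$ and $z$ by replacing all coordinates of index at least $k$ by $0$. We have

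$$\lambda_n(f(z)-f(z'))\ge(a^{(k)}/\Lambda)|z-z'|,$$

so the minimality of $z$ and the choice of $a^{(k)}$ give $z=z'$. Also $y\in\Gamma_{k-1}\cap X$. With $\omega=\langle y\rangle/\langle x\rangle\le\omega_k$, it follows that

$$\cos d(x,z)=\omega\cos d(y,z)\le\omega=\cos d(x,y).$$

Comparing $z$ with $y$ in the definition of the resolvent, we get $\sec d(x,z)\le\Lambda f(y)+1/\omega$. Multiplying by $\omega$ and using (3.1), we obtain $|y-z|\le1$. Hence $|z^{(i)}-u^{(i)}|\le N+2-k$ for $i<k$, and $z\in\Gamma_{k-1}$. In particular $z^{(1)}\ge\Lambda$, so both asserted inequalities hold at this step.

Finally, $x_{n+1}=z\#_tu$ with $t\le\Lambda$. In our coordinates this point is $(1-s)z+su$, where $s\in[0,1]$ and $s\le t\langle z\rangle/\langle u\rangle$. Its norm is at most $(\Lambda+1)\langle z\rangle\le r_{k-1}$, so it has level $k-1$. The theorem follows by induction. □

For fixed $\{\lambda_n\}$, $\{\varepsilon_n\}$ and $N$ in Theorem 1.1, the hypotheses above hold for every large $\Lambda$. Therefore, however $\alpha_n$ is selected from its interval, the supremum of the $N$th residual over all instances is $\pi/2$, and that of the error in value is infinite.

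## 4 A lower bound for prescribed coefficients

In this section $N$ exceeds a sufficiently large absolute constant. Put

$$\tau=N^{-1/2},\qquad h=\tau^{1/m},\qquad\gamma=\tau^2/h^2=\tau h^{m-2},\qquad r=\sqrt\gamma/5 .$$

Then $h^3\le\tau\le h^2$ and $\tau h\le\gamma\le\tau$. We construct mappings which push points away from $u$ and record the resulting distances in a sequence.

Let $H=L^2(\mathbb R)$ and $G(a)=(2/\pi)^{1/4}e^{-(\cdot-a)^2}\in H$. Since $\langle G(a),G(b)\rangle=e^{-(a-b)^2/2}$, the mapping $G$ is 1-Lipschitz, its values are unit vectors, and for all $\lambda\in\mathbb R$,

$$\|G(a)-\lambda G(b)\|^2\ge1-e^{-(a-b)^2}\ge\tfrac12\min\{(a-b)^2,1\}.\tag{4.1}$$

Let $Y$ be the closed ball of radius $r$ about $0$ in $\ell^2(\mathbb N;H)$. Let $X$ be $[\tau,\pi/2]\times Y$, with $\{\pi/2\}\times Y$ collapsed to a point $u$ and with the metric given by

$$\cos d((\xi,y),(\xi',y'))=\sin\xi\sin\xi'+\cos\xi\cos\xi'\cos\|y-y'\| .$$

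This is the closed ball of radius $\pi/2-\tau$ about $u$ in the spherical join of $\{u\}$ and $Y$. Thus $X$ is a complete CAT(1) space. It is admissible because $\cos d\ge\sin^2\tau$.

For $\sigma\in[\tau,2\tau]$, define

$$\psi(\xi)=\max\{\tau,(1-\gamma)\xi-\sigma\},\qquad w(\xi)=\min\{1,\max\{4\sqrt{\tau\xi},2\xi-1\}\},\qquad\kappa=1-w^2,$$

$$T_\sigma(\xi,y)=\Big(\psi(\xi),\ \big(\tau rG(\psi(\xi)/\tau),\ \kappa(\xi)y\big)\Big).$$

Here $(g,y)$ is the sequence with first term $g$, followed by the terms of $y$. Note that

$$0\le\xi-\psi(\xi)\le4\tau.\tag{4.2}$$

**Lemma 4.1.** *$T_\sigma$ is a nonexpansive mapping of $X$ into itself, and it has a fixed point.*

*Proof.* Since $\kappa(\xi)=0$ for $\xi\ge1$, the mapping is well defined at $u$. Since $\kappa\le1-16\tau^2$, it takes its values in $X$. On $\{\tau\}\times Y$ it acts as a strict contraction of $Y$, so it has a fixed point.

We have $\kappa(\xi)\cos^2\psi(\xi)\le\cos^2\xi$. This is trivial for $\xi\ge1$. For $\xi\le1$, (4.2) gives

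$$\frac{\cos^2\xi}{\cos^2\psi(\xi)}=\exp\Big(-2\int_{\psi(\xi)}^\xi\tan s\,ds\Big)\ge1-8\tau\tan\xi\ge1-16\tau\xi\ge\kappa(\xi).$$

Fix $p=(\xi,y)\ne u$ and let $p'=(\xi',y')\to p$. With $a=|\xi-\xi'|$ and $b=\|y-y'\|$,

$$d(p,p')^2=a^2+b^2\cos^2\xi+o(a^2+b^2).$$

The function $w$ is 2-Lipschitz, so

$$\|\kappa(\xi')y'-\kappa(\xi)y\|\le\kappa(\xi)b+4rw(\xi)a+o(a).$$

As $\kappa+w^2=1$, the Cauchy–Schwarz inequality gives $(\kappa b+4rwa)^2\le\kappa b^2+16r^2a^2$. Consequently,

$$d(T_\sigma p,T_\sigma p')^2\le\big((1-\gamma)^2+17r^2\big)a^2+b^2\kappa(\xi)\cos^2\psi(\xi)+o(a^2+b^2).$$

Since $17r^2\le\gamma$, we get $\limsup_{p'\to p}d(T_\sigma p,T_\sigma p')/d(p,p')\le1$. The same holds at $p=u$, where $d(u,p')=a$ and all terms containing $b$ are absent. Applying this bound along geodesics shows that $T_\sigma$ is nonexpansive. □

Fix $\alpha_1,\dots,\alpha_{N-1}\in[0,1]$ and put $\alpha_n=0$ for $n\ge N$. The geodesics towards $u$ are the curves on which $y$ is constant. Hence the sequence (1.1) for $T_\sigma$ has the form $x_n=(\xi_n,y_{n-1})$, $T_\sigma x_n=(\zeta_n,y_n)$, where

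$$\xi_1=\pi/2,\qquad\zeta_n=\psi(\xi_n),\qquad\xi_{n+1}=\Phi_{\alpha_n}(\zeta_n).$$

Here $\Phi_\alpha(\zeta)=\alpha\pi/2+(1-\alpha)\zeta$ if $m=2$, and $\Phi_\alpha(\zeta)=\arg Z$ with $Z=\alpha i+(1-\alpha)e^{i\zeta}$ if $m=3$. In both cases $\Phi_\alpha$ is nondecreasing on $[0,\pi/2]$, and

$$\Phi_\alpha(\zeta)-\zeta\ge\alpha\cos\zeta,\tag{4.3}$$

$$\Phi_\alpha'(\zeta)\ge1-24\gamma\quad\text{if }\alpha\le6\tau\text{ and }\zeta\le h.\tag{4.4}$$

For $m=2$ these facts are immediate. For $m=3$ they follow from $1/2\le|Z|^2\le1$ and

$$\sin(\Phi_\alpha(\zeta)-\zeta)=\frac{\alpha\cos\zeta}{|Z|},\qquad1-\Phi_\alpha'(\zeta)=\frac{\alpha(\alpha+(1-\alpha)\sin\zeta)}{|Z|^2}\le\min\{1,2\alpha(\alpha+\zeta)\}.$$

Thus (4.4) holds with a smaller $\gamma$ for the 1-convex combination. This is the source of the two different exponents.

Put $e_n=\min\{(\zeta_n-\zeta_{n-1})^2,\tau^2\}$. The next lemma selects $\sigma$ so that $\zeta_n$ varies appreciably during a period in which the factors $\kappa(\xi_n)$ shrink the record by only a bounded factor.

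**Lemma 4.2.** *There exist $\sigma\in[\tau,2\tau]$ and $\nu\in\{2,\dots,2N\}$ such that $\xi_n\le1/2$ for $n>\nu$ and*

$$\sum_{n=\nu}^{2N}e_n\ge\frac{\tau h^3}{212},\qquad\sum_{n=\nu+1}^{2N}\xi_n\le\frac{169}{\tau}.$$

*Proof.* For every $\sigma$ we have $\zeta_1\ge h$. For $n\ge N$ we have $\zeta_{n+1}\le\max\{\tau,\zeta_n-\tau\}$, so $\zeta_n=\tau$ for $n\ge2N-1$. Put

$$\delta=26\gamma h,\qquad J=\lfloor\tau/\delta\rfloor=\lfloor h/(26\tau)\rfloor,\qquad s=\lceil2N/J\rceil,\qquad E=h^2/(4s).$$

For large $N$ we have $52\le s\tau h\le53$. Hence $s\ge J$, $s\gamma\ge52$ and $\tau h^3/212\le E<\tau^2$.

For $0\le j\le J$, let $\{\zeta_n^j\}$ be the sequence belonging to $\sigma=\tau+j\delta$. By the monotonicity of $\Phi_\alpha$ and $\psi$, the number $\zeta_n^j$ is nonincreasing in $j$. Let $n_j<2N$ be the last index $n$ with $\zeta_n^j\ge h$. Fix $j$ which maximises $n_j+js$. Then

$$n_{j-k}\le n_j+ks\quad(0\le k\le j),\qquad n_j+js>Js\ge2N.\tag{4.5}$$

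In particular $j\ge1$. From now on $\sigma=\tau+j\delta$.

Let $\nu$ be the least integer such that $\nu\ge n_j$ and $\sum_{n>\nu}e_n<E$. Then $\nu<2N$. For $n>\nu$ we have $\zeta_n<h$, $\xi_n\le h+4\tau\le1/2$ and $|\zeta_n-\zeta_{n-1}|=\sqrt{e_n}<\tau$. By (4.2) and (4.3), every $n\ge\nu$ satisfies

$$\alpha_n\cos(h+\tau)\le\xi_{n+1}-\zeta_n\le5\tau,$$

and hence $\alpha_n\le6\tau$.

We claim that if $1\le k\le j$ and $p>\max\{\nu,n_j+ks\}$, then

$$\zeta_q=\tau\quad\text{for some }q\text{ with }p<q\le p+s/k.\tag{4.6}$$

For $n\ge p$, (4.5) gives $\zeta_n\le\zeta_n^{j-k}<h$. So $g_n=\zeta_n^{j-k}-\zeta_n$ belongs to $[0,h[$. Whenever $\zeta_{n+1}>\tau$, (4.4) yields

$$g_{n+1}\ge(1-\gamma)(1-24\gamma)g_n+k\delta\ge g_n+k\gamma h .$$

If (4.6) failed, then $g_n$ would increase by at least $\lfloor s/k\rfloor k\gamma h\ge s\gamma h/2>h$, which is impossible. This proves the claim.

Suppose that $\nu=n_j$. By (4.6) with $k=1$ and $p=n_j+s+1$, the sequence falls from $\zeta_\nu\ge h$ to $\tau$ within $2s+1$ steps. The Cauchy–Schwarz inequality then gives

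$$(h-\tau)^2\le(2s+1)E\le3h^2/4,$$

which is false for large $N$. Therefore $\nu>n_j\ge1$, and the minimality of $\nu$ gives $\sum_{n\ge\nu}e_n\ge E$. This is the first inequality.

For the second, put

$$I_k=\{n>\nu:n_j+ks<n\le n_j+(k+1)s\},\qquad E_k=\sum_{n\in I_k}e_n .$$

By (4.5), the sets $I_0,\dots,I_{j-1}$ cover $\{\nu+1,\dots,2N\}$. Clearly $\sum_{p\in I_0}(\zeta_p-\tau)\le sh$. For $1\le k<j$, (4.6) gives

$$\sum_{p\in I_k}(\zeta_p-\tau)\le\sum_{p\in I_k}\ \sum_{p<n\le p+s/k}\sqrt{e_n}\le\frac sk\sum_{n\in I_k\cup I_{k+1}}\sqrt{e_n}\le\frac sk\sqrt{2s(E_k+E_{k+1})}.$$

By the Cauchy–Schwarz inequality, the sum of the right-hand sides over $k\ge1$ is at most $s\sqrt{4sE}\,\pi/\sqrt6\le2sh$. Since $\xi_n\le(\zeta_n-\tau)+5\tau$, we conclude that

$$\sum_{n=\nu+1}^{2N}\xi_n\le3sh+10N\tau\le169/\tau.\qquad\square$$

**Theorem 4.3.** *For every sufficiently large $N$ and all $\alpha_1,\dots,\alpha_{N-1}\in[0,1]$, there exist an admissible complete* CAT(1) *space $X$, a point $u\in X$ and a nonexpansive mapping $T$ on $X$ with a fixed point such that (1.1) satisfies*

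$$d(x_N,Tx_N)\ge C^{-1}N^{-\theta}.$$

*Proof.* Take $\sigma$ and $\nu$ from Lemma 4.2, and let $T=T_\sigma$. Put $K_n=\prod_{i=n+1}^{2N}\kappa(\xi_i)$. For $i>\nu$ we have $\kappa(\xi_i)=1-16\tau\xi_i\ge e^{-32\tau\xi_i}$. Thus $K_n\ge e^{-32\cdot169}$ for $\nu\le n\le2N$.

For these $n$, the term number $2N-n+1$ of $y_{2N}$ is $\tau rK_nG(\zeta_n/\tau)$. The same term of $y_{2N-1}$ is a multiple of $G(\zeta_{n-1}/\tau)$. By (4.1),

$$\|y_{2N}-y_{2N-1}\|^2\ge\frac{r^2}2\sum_{n=\nu}^{2N}K_n^2e_n\ge C^{-1}\gamma\tau h^3=C^{-1}\tau^3h=C^{-1}N^{-2\theta}.$$

Since $x_{n+1}=Tx_n$ for $n\ge N$, the residual does not increase after step $N$. Moreover, $x_{2N}=(\tau,y_{2N-1})$ and $Tx_{2N}=(\tau,y_{2N})$, so their distance $d$ satisfies

$$\sin(d/2)=\cos\tau\,\sin(\|y_{2N}-y_{2N-1}\|/2).$$

Hence $d(x_N,Tx_N)\ge d\ge\|y_{2N}-y_{2N-1}\|/2$. □

## 5 An upper bound for prescribed coefficients

For $b\in[0,1]$, put $\alpha(b)=(2/\pi)\arctan b$ if $m=2$, and $\alpha(b)=b/(1+b)$ if $m=3$. Let $t(b,c)$ be the number in (2.2) for $\alpha=\alpha(b)$ and $c=\cos l$. Then $t(b,0)=b$.

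**Lemma 5.1.** *There is $b_*\in\,]0,1/2]$ with the following property. If $0<b\le b'\le b_*$ and $c,c'\in[0,1]$, then $b/2\le t(b,c)\le b$ and*

$$t(b,c)-t(b',c')=-(b'-b)-\omega(c-c')+\eta .$$

*Here $\omega=\eta=0$ if $m=3$, while $b/C\le\omega\le1/2$ and $|\eta|\le C(b'-b)c'$ if $m=2$.*

*Proof.* If $m=3$, then $t(b,c)=b$. Let $m=2$. The function $t$ is smooth on $[0,1]^2$, since it is an even analytic function of $l$. We have $t(0,c)=0$ and

$$\partial_bt(0,c)=\frac{2l}{\pi\sin l}\ge\frac2\pi,\qquad\partial_c\partial_bt(0,c)=-\frac{2(\sin l-l\cos l)}{\pi\sin^3l}<0,$$

where the last value is $-2/(3\pi)$ at $c=1$. By compactness, for small $b_*$ we have $\partial_bt\ge1/2$ and $-C\le\partial_c\partial_bt\le-1/C$ on $[0,b_*]\times[0,1]$. Integration gives

$$b/2\le t\le b,\qquad b/C\le-\partial_ct\le Cb,\qquad|\partial_bt-1|\le Cc .$$

Decrease $b_*$ so that $Cb_*\le1/2$, and apply the mean value theorem to $t(b,c)-t(b,c')$ and to $t(b,c')-t(b',c')$. □

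**Theorem 5.2.** *Let $n_0=\lceil(160/b_*)^2\rceil$ and $N\ge n_0$. For $1\le n<N$, put*

$$b_n=\frac{80}{\sqrt{n+n_0}}\Big(1-\frac nN\Big)^3+N^{-\theta},\qquad\alpha_n=\alpha(b_n).$$

*Let $T$ be a nonexpansive mapping on an admissible* CAT(1) *space $X$, and let $u,x_1\in X$. Then the sequence $x_{n+1}=\alpha_nu*(1-\alpha_n)Tx_n$ satisfies $d(x_N,Tx_N)\le CN^{-\theta}$.*

*Proof.* The sequence $\{b_n\}$ is decreasing, convex and bounded by $b_*$. Therefore both

$$\beta_n=b_{n-1}-b_n\quad\text{and}\quad\rho_n=\big(n_0+\min\{n,\lfloor N/2\rfloor\}\big)^{-2\theta}$$

are positive and nonincreasing. For $2\le n<N$ we claim that

$$\beta_n^{m+1}\le C\rho_n^mb_n^2,\qquad\beta_n^2\le C\rho_nb_n^2,\qquad\rho_{n-1}\le(1+b_n^2/24)\rho_n.\tag{5.1}$$

Put $k=n+n_0$ and $v=1-n/N$. Then $\beta_n\le Ck^{-3/2}v^2$, $b_n\ge k^{-1/2}v^3$ and $\rho_n\ge k^{-2\theta}$. The first inequality follows, because $2\theta m+1=3(m+1)/2$ and $2(m+1)\ge6$.

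If $n\le N/2$, then $b_n^2\ge100/k$, $\rho_n\le1/k$ and $\rho_{n-1}/\rho_n\le1+4/k$. If $n>N/2$, then $\rho_{n-1}=\rho_n\le4N^{-2\theta}$. This proves the third inequality. It also shows that $\rho_n\le4b_n^2$, so the first inequality implies the second.

Put $c_n=\cos d(u,Tx_n)$ and $t_n=t(b_n,c_n)$, and define

$$D_n=D(x_n,x_{n+1}),\qquad P_n=2\min\{\beta_nc_n,\rho_n\},\qquad V_n=D_n+P_n .$$

Fix $n$ with $3\le n<N$. Write $b,\beta,\rho$ for $b_n,\beta_n,\rho_n$, and put

$$\Delta c=c_n-c_{n-1},\qquad\Delta t=t_n-t_{n-1},\qquad\bar c=\max\{c_n,c_{n-1}\},\qquad\mu=b(\bar c+b)\le1 .$$

Apply Lemma 2.1 to $x_{n+1}$ and $x_n$. Since $t_n,t_{n-1}\ge b/2$, we have $MM'\ge\sqrt{1+\mu/4}\ge1+\mu/12$. As $T$ is nonexpansive,

$$(1+\mu/12)D_n\le D_{n-1}+2\Delta t\,\Delta c+(\Delta t)^2,\qquad(\Delta c)^2\le D_{n-1}.\tag{5.2}$$

Let $\chi=1$ if $\beta\bar c>\rho$, and $\chi=0$ otherwise. Then $\chi\le\beta\mu/(b\rho)$. The function $c\mapsto\min\{\beta c,\rho\}-\beta c$ is $\beta$-Lipschitz, and it vanishes at $c_n$ and $c_{n-1}$ if $\chi=0$. Since $P_{n-1}\ge2\min\{\beta c_{n-1},\rho\}$, we get

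$$P_n-P_{n-1}\le2\beta\Delta c+2\chi\beta|\Delta c| .$$

We now estimate $S=2\Delta t\,\Delta c+(\Delta t)^2+P_n-P_{n-1}$. If $m=3$, then $\Delta t=-\beta$. By (5.1) and (5.2),

$$S\le\beta^2+\frac{2\mu\beta^2}{b\rho}\sqrt{D_{n-1}}\le C\mu\big(\rho+\sqrt{\rho D_{n-1}}\big).$$

If $m=2$, then Lemma 5.1 gives $\Delta t=-\beta-\omega\Delta c+\eta$, and so $(\Delta t)^2\le\omega(\Delta c)^2+C\beta^2$. By (5.1),

$$\begin{aligned}S&\le C\beta^2-\omega(\Delta c)^2+2(|\eta|+\chi\beta)|\Delta c|\le C\beta^2+\frac{(|\eta|+\chi\beta)^2}{\omega}\\&\le C\Big(\beta^2+\frac{\beta^2\bar c}{b}+\frac{\chi\beta^2}{b}\Big)\le C\mu\Big(\frac{\beta^2}{b^2}+\frac{\beta^3}{b^2\rho}\Big)\le C\mu\rho .\end{aligned}$$

In either case, (5.2) and $P_n\le2\rho$ give an absolute constant $C_1$ such that

$$(1+\mu/12)V_n\le V_{n-1}+C_1\mu\big(\rho+\sqrt{\rho V_{n-1}}\big).$$

Choose $A\ge4(n_0+2)^2$ with $C_1(1+\sqrt{2A})\le A/24$. Then $V_2\le4\le A\rho_2$. If $V_{n-1}\le A\rho_{n-1}$, then $V_{n-1}\le A(1+\mu/24)\rho\le2A\rho$ by (5.1), and the last display gives $V_n\le A\rho_n$. By induction, $D_{N-1}\le4AN^{-2\theta}$. Finally,

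$$d(x_N,Tx_N)\le d(x_N,Tx_{N-1})+d(x_{N-1},x_N)\le b_{N-1}+\frac\pi2\sqrt{D_{N-1}}\le CN^{-\theta}.\qquad\square$$

Theorems 4.3 and 5.2 prove the first two parts of Theorem 1.2.

## 6 Coefficients depending on the distance to the anchor point

Once $d(u,Tx_n)$ is known, (2.2) realises any $t\ge0$ with either combination. It is therefore enough to describe a rule for $t$. The sine weights below are those of Fejér's extremal problem and of the Haagerup–de la Harpe inequality for nilpotent contractions [3]. Summing inequalities for consecutive iterates follows Lieder [9].

**Theorem 6.1.** *Let $T$ be a nonexpansive mapping on an admissible* CAT(1) *space $X$, $u\in X$ and $N\in\mathbb N$. Put $\phi=\pi/(N+1)$ and $a_n=\sin(n\phi)$. Starting from $x_1=u$ and $r_1=a_1$, define for $n\le N$*

$$c_n=\cos d(u,Tx_n),\qquad x_{n+1}=(Tx_n)\#_{a_{n+1}/r_n}u,\qquad r_{n+1}=\sqrt{r_n^2+2a_{n+1}r_nc_n+a_{n+1}^2}.$$

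*Then $d(x_N,Tx_N)\le\pi/(N+1)$.*

*Proof.* Put $Q_n=r_nr_{n+1}\cos d(x_n,x_{n+1})$. By (2.1), $Q_1\ge a_1r_1c_1+a_1a_2$. For $2\le n\le N$, (2.3) and nonexpansiveness give

$$Q_n\ge Q_{n-1}+a_{n+1}r_{n-1}c_{n-1}+a_nr_nc_n+a_na_{n+1}.$$

Sum these inequalities and discard the nonnegative term $a_Nr_Nc_N$. Using $a_{n-1}+a_{n+1}=2a_n\cos\phi$ and $a_0=a_{N+1}=0$, we obtain

$$Q_N\ge\cos\phi\,\Big(\sum_{n=1}^Na_n^2+2\sum_{n=1}^{N-1}a_{n+1}r_nc_n\Big)=r_N^2\cos\phi .$$

Since $x_{N+1}=Tx_N$ and $r_{N+1}=r_N$, this is the assertion. □

**Proposition 6.2.** *For every $\omega\in\,]0,1[$, there exist an admissible complete* CAT(1) *space $X$, an isometry $T$ of $X$ and $u\in X$ such that every sequence (1.1) satisfies*

$$\sin\frac{d(x_N,Tx_N)}2\ge\omega\sin\frac{\pi}{2(N+1)}\quad(N\in\mathbb N),\qquad\sum_{n=1}^\infty d(x_n,Tx_n)^2=\infty .$$

*If $\sum_n\alpha_n^2<\infty$, then moreover $\liminf_nd(x_n,Tx_n)>0$.*

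*Proof.* Choose $q\in\,]0,1/3[$ with $(1-3q)/(1+q)=\omega$. Let $X$ consist of the unit vectors $x\in\ell^2(\mathbb Z)$ with $0\le qx(k)\le x(k\pm1)$ for all $k$. This is a closed convex subset of the sphere. It is admissible because all coordinates of its points are positive.

Let $T$ be the right shift, $U=\sum_{k\in\mathbb Z}q^{|k|}T^k$ and $u=Ue_0/\|Ue_0\|$, where $e_0$ is the coordinate vector at $0$. By induction, $x_n=Uv_n/\|Uv_n\|$, where the unit vectors $v_n$ are supported in $\{0,\dots,n-1\}$ and satisfy

$$v_1=e_0,\qquad v_{n+1}=s_ne_0+\sqrt{1-s_n^2}\,Tv_n,\qquad s_n\in[0,1].$$

Since $\|U-I\|\le2q/(1-q)$, we have $\|x_n-Tx_n\|\ge\omega\|v_n-Tv_n\|$. The largest eigenvalue of the adjacency matrix of a path with $N$ vertices is $2\cos(\pi/(N+1))$. Hence $\langle v_N,Tv_N\rangle\le\cos(\pi/(N+1))$, which proves the first assertion.

The norm $\|v_{n+1}-Tv_{n+1}\|$ is at least $s_n$, and at least the last nonzero coordinate of $v_{n+1}$. If $\sum_ns_n^2<\infty$, that coordinate stays bounded away from $0$. So the squared residuals have infinite sum in every case. Finally, if $x_{n+1}=(Tx_n)\#_tu$, then $s_n\le t/\omega$. By (2.2), $\sum_n\alpha_n^2<\infty$ therefore implies $\sum_ns_n^2<\infty$, and the last assertion follows. □

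Letting $\omega\to1$ and using Theorem 6.1 completes the proof of Theorem 1.2.

Proposition 6.2 also explains why the coefficients are allowed to depend on $N$: no rule independent of $N$ has worst-case residual $O(N^{-a})$ with $a>1/2$. It shows further that, for a single prescribed sequence, the Kimura–Kohsaka condition $\sum_n\alpha_n^2=\infty$ is necessary for the worst-case residual to tend to $0$. The shift has no fixed point, so this does not make the condition necessary in convergence theorems which assume one.

The mappings of Section 4 are not claimed to be resolvents, and we have not optimised any constant. We do not know whether the lower bounds $N^{-7/8}$ and $N^{-5/6}$ persist when $X$ is required to be a convex subset of a Hilbert sphere.
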